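\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\fast}{\xrightarrow{\,\mathrm{f}\,}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
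\newcommand{\mO}{\mathbf{O}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSig}{\bm{\Sigma}}
\newcommand{\tT}{\bm{\mathsf{T}}}
\newcommand{\tW}{\bm{\mathsf{W}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Unfolding Phase Transition\\
under the Nested Matrix-Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a planted signal from an unfolding of the nested matrix-tensor model. \citet{lsg} found the limiting spectrum of this unfolding, the position of its isolated eigenvalue and the alignment of the associated eigenvector with the signal. We give a short, self-contained proof of these almost sure limits under the same assumptions. It rests on one observation: eliminating a coordinate of a spiked Gaussian Gram matrix leaves a smaller matrix of the same kind, with a spike of explicit strength. Iterating this step locates the largest eigenvalue, and both the alignment and the limiting spectrum follow from that one quantity. The only probabilistic estimate is a tail bound for weighted sums of squared Gaussians. The argument also shows that no other eigenvalue escapes to the right of the bulk, and that the alignment vanishes at and below the threshold.
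\end{abstract}

\section{Introduction}

Data collected through several sensors or modalities are naturally stored in a tensor. A common way to extract a low-rank signal from such data is to rearrange the tensor into a matrix, called an \textit{unfolding}, and to compute a dominant singular vector \citep{mr}. This is cheap, but it ignores part of the structure, and one would like to know exactly how much accuracy is lost.

For multi-view clustering, this question can be posed in the model of \citet{sagd}. A data matrix, made of a rank-one signal and noise, is seen through several views, each of which rescales it and adds fresh noise:
\begin{equation}\label{eq:model}
\tT=\beta_T\,\mM\otimes\vz+\frac{1}{\sqrt{n_T}}\tW,
\qquad
\mM=\beta_M\,\vx\vy^\top+\frac{1}{\sqrt{n_M}}\mZ .
\end{equation}
The vector $\vy$ carries the class labels. \citet{lsg} showed that its estimation by unfolding undergoes a BBP-type transition \citep{bbp}, and computed the limiting alignment. The unfolding is much wider than it is tall and its noise is correlated, so the textbook spiked models do not cover it. Their derivation goes through a long analysis of its resolvent. Can the same conclusions be reached by elementary means?

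We show that they can. Our contributions are the following.
\begin{itemize}
\item We prove a two-sided recursion on the dimension for the distribution of the largest eigenvalue of a weighted sum of rank-one Gaussian matrices (Lemma~\ref{lem:step}). It yields the limit of the largest eigenvalue of the unfolded noise under a rank-one perturbation (Proposition~\ref{prop:key}).
\item From this single limit we deduce the two main theorems of \citet{lsg}, on the limiting spectral distribution (Theorem~\ref{thm:lsd}) and on the spike (Theorem~\ref{thm:spike}). No limit theorem of random matrix theory is assumed, not even the semicircle or Marchenko--Pastur law.
\item The same proof gives the limit of the second eigenvalue and covers both sides of the transition.
\end{itemize}

\paragraph{Related work.}
The proof of \citet{lsg} is the only one we know for this model. It derives five matrix identities with Stein's lemma, appeals to the Poincar\'e--Nash inequality to turn them into a deterministic equivalent of the resolvent, and obtains the alignment as a residue. The last step needs a contour enclosing exactly one eigenvalue, a confinement property whose proof is not written out there. For unfoldings with white noise, \citet{lcc} establish confinement through a finer expansion of the expected Stieltjes transform; see also \citet{bhh} and \citet{feldman} for that case. The recent study of symmetric unfoldings by \citet{smg} also relies on resolvents.

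Our first step, a rotation, brings the problem into the framework of \citet{bgn}, who treat low-rank perturbations of invariant matrices. Their theorems take the limiting spectrum and the convergence of the extreme eigenvalues of the noise as hypotheses, and these are the difficult part here. One could seek them in the general theory of \citet{bcsv}, at the cost of much deeper machinery. Gaussian comparison inequalities \citep{ds} bound a largest eigenvalue from above, but leave the lower bound and the spectrum to a separate argument. Our recursion does all three jobs.

Several of our ingredients are borrowed. Rotating a Gaussian vector onto an axis and then reducing the dimension is the idea behind the tridiagonal and bidiagonal models of \citet{trotter}, \citet{silverstein} and \citet{de}, which \citet{bv} use for spiked matrices. Those reductions need the noise to be white apart from the spike; we use interlacing to accommodate unequal variances. Controlling an edge through successive rank-one updates is also the principle of the barrier method \citep{bss,sv,ct}, which tracks the trace of a resolvent where we track one spike. The secular equation that identifies this spike is classical \citep{golub}. So is reading an alignment as the derivative of an eigenvalue, a device used in this form by \citet[Theorem~2.9]{bcsv}. Finally, the link between outliers and the Stieltjes transform is that of \citet{bgn}, which we use in the reverse direction. We have not seen the recursion of Lemma~\ref{lem:step} elsewhere.

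\paragraph{Proofs.}
The proofs of the main results are in the appendix. They use no result from the works just discussed.

\section{Tensors and Elementary Tools}

\subsection{General Notations}

We write $[n]=\{1,\ldots,n\}$, and $\ve_1,\ve_2,\ldots$ for the canonical basis vectors. The eigenvalues of a symmetric $n\times n$ matrix $\mA$ are $\lambda_1(\mA)\geqslant\cdots\geqslant\lambda_n(\mA)$, and its \textit{empirical spectral distribution} (ESD) is $\frac1n\sum_i\delta_{\lambda_i(\mA)}$. The relation $\mA\prec\mA'$ means that $\mA'-\mA$ is positive definite. The Stieltjes transform of a finite measure $\nu$ on $\R$ is $s\mapsto\int\frac{\nu(\mathrm{d}\lambda)}{\lambda-s}$. It is analytic on $\mathbb{C}\setminus\supp\nu$ and determines $\nu$.

A sequence is \textit{negligible} if it is $O(n^{-K})$ for every $K$. Random variables $X_n$ \textit{converge fast} to a constant $c$, written $X_n\fast c$, if $\PP(|X_n-c|>\varepsilon)$ is negligible for every $\varepsilon>0$. This property depends only on the law of each $X_n$, and it is preserved by continuous functions of finitely many sequences. By the Borel--Cantelli lemma, it implies almost sure convergence however the $X_n$ are coupled.

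\subsection{Tensors and Related Operations}

For $\mA\in\R^{n_1\times n_2}$ and $\vz\in\R^{n_3}$, the tensor $\mA\otimes\vz$ has entries $A_{i,j}z_k$. The second unfolding of $\tT\in\R^{n_1\times n_2\times n_3}$ is the $n_2\times n_1n_3$ matrix $\mT^{(2)}$ that holds $T_{i,j,k}$ in row $j$ and column $n_3(i-1)+k$. With $\boxtimes$ the Kronecker product, row $j$ of the second unfolding of $\mA\otimes\vz$ is thus the vector $(\mA\ve_j)\boxtimes\vz$.

\subsection{Two Standard Lemmas}

Besides the rotational invariance of Gaussian vectors, we need one tail bound and three facts of linear algebra.

\begin{lemma}\label{lem:chi}
Let $X_n=\sum_i\alpha_{n,i}\,\omega_i^2$ be a finite sum, where the $\omega_i$ are i.i.d.\ $\gN(0,1)$ and the coefficient vector is deterministic with $\|\bm{\alpha}_n\|^2=O(1/n)$. Then $X_n-\mathbb{E}X_n\fast0$.
\end{lemma}
\begin{proof}
For $|c|\leqslant\frac14$ we have $\log\mathbb{E}\,e^{c(\omega_i^2-1)}=-c-\frac12\log(1-2c)\leqslant2c^2$. Taking $c=\pm\alpha_{n,i}/(4\|\bm{\alpha}_n\|)$ and using Markov's inequality gives $\PP(|X_n-\mathbb{E}X_n|>\varepsilon)\leqslant2\exp\bigl(\frac18-\frac{\varepsilon}{4\|\bm{\alpha}_n\|}\bigr)$.
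\end{proof}

\begin{lemma}[see {\citealp[\S4.3 and \S7.7]{hj}}]\label{lem:la}
Let $\mA$ be a symmetric matrix, $\vw$ a vector and $\delta$ a real number.
\begin{enumerate}
\item[(i)] (Interlacing.) For $i\geqslant2$, $\lambda_i(\mA)\leqslant\lambda_i(\mA+\vw\vw^\top)\leqslant\lambda_{i-1}(\mA)$. The first inequality also holds for $i=1$.
\item[(ii)] (Schur complement.) $\begin{pmatrix}\delta&\vw^\top\\ \vw&\mA\end{pmatrix}\succ0$ if and only if $\delta>0$ and $\mA\succ\delta^{-1}\vw\vw^\top$.
\item[(iii)] If $\mA\succ0$, then $\mA\succ\vw\vw^\top$ if and only if $\vw^\top\mA^{-1}\vw<1$.
\end{enumerate}
\end{lemma}

\section{Main Results}

We keep the setting of \citet{lsg}. In \eqref{eq:model}, $\vx\in\R^{n_1}$, $\vy\in\R^{n_2}$ and $\vz\in\R^{n_3}$ are deterministic unit vectors, all entries of $\mZ$ and $\tW$ are independent $\gN(0,1)$, and $n_M=n_1+n_2$, $n_T=n_1+n_2+n_3$. The parameter $\beta_M>0$ is fixed, and the dimensions tend to infinity with
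\[
\frac{n_\ell}{n_T}\to c_\ell\in(0,1)\quad(\ell\in[3]),
\qquad
\frac{\beta_T^2\,n_T}{\sqrt{n_1n_2n_3}}\to\rho_T\in[0,\infty).
\]
We index all sequences by $n=n_2$. The estimator $\hat\vy$ of $\vy$ is a unit eigenvector for the largest eigenvalue of
\[
\mS=\frac{n_T}{\sqrt{n_1n_2n_3}}\,\mT^{(2)}\mT^{(2)\top}-\kappa\,\mI_n,
\qquad
\kappa=\frac{n_2+n_1n_3}{\sqrt{n_1n_2n_3}} .
\]

\subsection{Unfolding Along the Second Mode}

All the limits are expressed through one function. Set
\[
a=\frac{\rho_Tc_1}{1-c_3},\qquad b=\frac{\rho_Tc_2}{1-c_3},\qquad\theta=\rho_T\beta_M^2,\qquad\tau=b+\theta,
\]
and, for $t>b$,
\begin{equation}\label{eq:Lambda}
\Lambda(t)=t+a+\frac{ab}{t-b}+\frac1t,
\qquad\text{so that}\qquad
\Lambda'(t)=1-\frac{ab}{(t-b)^2}-\frac1{t^2}.
\end{equation}
This function is strictly convex and tends to $+\infty$ at both ends of $(b,\infty)$. Let $t_*$ be its minimizer and $E=\Lambda(t_*)$ its minimum.

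\begin{theorem}[Limiting Spectral Distribution]\label{thm:lsd}
Almost surely, the ESD of $\mS$ converges weakly to a deterministic probability measure $\tilde\nu$. Its Stieltjes transform $\tilde m$ satisfies
\begin{equation}\label{eq:cubic}
b\,\tilde m^3(s)+(1+bs)\,\tilde m^2(s)+(s+b-a)\,\tilde m(s)+1=0,
\qquad s\in\mathbb{C}\setminus\supp\tilde\nu .
\end{equation}
Moreover, $\max\supp\tilde\nu=E$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lsd}.
\end{proof}

\begin{theorem}[Spike Behavior]\label{thm:spike}
Assume $\rho_T>0$ and define
\begin{equation}\label{eq:xizeta}
\tilde\xi=\Lambda(\tau)=\frac{(a+\theta)(b+\theta)}{\theta}+\frac1{b+\theta},
\qquad
\zeta=\frac\theta\tau\,\Lambda'(\tau)=1-\frac{\theta}{(b+\theta)^3}-\frac{b\,(a+\theta)}{\theta\,(b+\theta)} .
\end{equation}
Then, almost surely, $\lambda_2(\mS)\to E$ and
\begin{enumerate}
\item[(i)] if $\zeta>0$, then $\lambda_1(\mS)\to\tilde\xi>E$ and $|\hat\vy^\top\vy|^2\to\zeta$;
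\item[(ii)] if $\zeta\leqslant0$, then $\lambda_1(\mS)\to E$ and $|\hat\vy^\top\vy|^2\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spike}.
\end{proof}

Substituting the values of $a$, $b$ and $\theta$ turns \eqref{eq:cubic} and \eqref{eq:xizeta} into the formulas of Theorems~1 and~2 of \citet{lsg}. The value of the edge, the limit of $\lambda_2(\mS)$ and case (ii) are additions to their statements. Since $\zeta$ has the sign of $\Lambda'(\tau)=1-ab/\theta^2-1/\tau^2$, the threshold can be read off directly.

\begin{proposition}[Phase Transition]\label{prop:pt}
Let $\gamma_\ell=c_\ell/(1-c_3)$ for $\ell=1,2$. Then $\zeta>0$ if and only if
\[
\beta_M^4>\gamma_1\gamma_2
\qquad\text{and}\qquad
\rho_T>\frac{\beta_M^2}{(\gamma_2+\beta_M^2)\sqrt{\beta_M^4-\gamma_1\gamma_2}} .
\]
\end{proposition}

\begin{remark}
Proposition~1 in the arXiv version of \citet{lsg} has $c_1c_2/(1-c_3)$ in place of $\gamma_1\gamma_2=c_1c_2/(1-c_3)^2$. This appears to be a misprint, as their own formula for $\zeta$ gives the square.
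\end{remark}

\subsection{Reduction to a Largest Eigenvalue}

Both theorems follow from two propositions. The first says that a rotation moves all of the signal into a single column of the unfolding. Put $N=n_1n_3$ and
\[
\eta=\sqrt{\frac nN},\qquad
\rho_n=\frac{\beta_T^2n_T}{\sqrt{nN}},\qquad
b_n=\frac{\rho_n\,n}{n_M},\qquad
d_i=\begin{cases}b_n+\eta&\text{if }1\leqslant i\leqslant n_1,\\ \eta&\text{if }n_1<i\leqslant N.\end{cases}
\]
Thus $\kappa=\eta+1/\eta$, $\eta\to0$, $b_n\to b$ and $n_1b_n/n\to a$.

\begin{proposition}[Rank-One Decomposition]\label{prop:red}
There are i.i.d.\ vectors $\vg_1,\ldots,\vg_N\sim\gN(0,\frac1n\mI_n)$ such that
\[
\mS=\mB+\vr\vr^\top,
\qquad
\mB=\sum_{i=2}^Nd_i\,\vg_i\vg_i^\top-\kappa\,\mI_n,
\qquad
\vr=\sqrt{\rho_n}\,\beta_M\,\vy+\sqrt{d_1}\,\vg_1 .
\]
In particular, $\mB$ is independent of $\vr$, and its law is invariant under orthogonal conjugation.
\end{proposition}
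\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

The second describes how $\mB$ responds to a spike of strength $t>b$. Define
\[
F(t)=\min_{v\geqslant t}\Lambda(v)=\Lambda(\max(t,t_*)).
\]
Since $\Lambda'(t_*)=0$, the function $F$ is differentiable, with $F'=\max(\Lambda',0)$.

\begin{proposition}[Largest Eigenvalue]\label{prop:key}
Let $t>b$, and let $\vw\in\R^n$ be a unit vector, deterministic or independent of $\mB$. The law of $\lambda_1(\mB+t\vw\vw^\top)$ does not depend on $\vw$, and
\[
\lambda_1(\mB+t\,\vw\vw^\top)\fast F(t).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

Here is the idea of the proof. We ask whether the largest eigenvalue lies below a level $s$ when the spike has strength $u$. Eliminating the direction of the spike leads to the same question in one dimension less, with a new strength $v$ given approximately by
\[
v-u=\Lambda(v)-s .
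\]
If $\Lambda(t)<s$, a strength of at most $t$ stays at most $t$. We can then eliminate all $n$ coordinates, and the answer is yes. If $\Lambda>s$ on $[t,\infty)$, the strength grows by at least a fixed amount at each step. After boundedly many steps a diagonal entry exceeds $s$, and the answer is no.

\section{The Performance Gap in Multi-View Clustering}

The factorization $\zeta=\frac\theta\tau\cdot\Lambda'(\tau)$ separates two losses in the estimation of the labels. The spike of $\mS$ points along $\vr$, a noisy copy of $\vy$ whose direction has limiting alignment $\theta/\tau$ with $\vy$. Above the threshold, $\hat\vy$ recovers this direction with alignment $\Lambda'(\tau)$. In terms of the original parameters,
\[
\zeta=\frac{\beta_M^4-\gamma_1\gamma_2}{\beta_M^2(\beta_M^2+\gamma_2)}-\frac{\beta_M^2}{\rho_T^2\,(\beta_M^2+\gamma_2)^3}.
\]
When $\zeta>0$, the first term is the alignment obtained by averaging the views with the true weights $\vz$ \citep[Theorem~4, with $\beta_T\to\infty$]{lsg}. The second term is therefore the price of unfolding.

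\section{Conclusion and Perspectives}

The bulk, the outlier and the alignment of the unfolded nested model are all determined by how one eigenvalue responds to a rank-one perturbation, and this response can be computed by eliminating one coordinate at a time. Lemma~\ref{lem:step} holds for arbitrary positive weights and in every dimension, so it may be useful for other correlation structures between the views. It does rely on rotational invariance, and we do not address non-Gaussian noise.

\appendix

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

Let $\mX=(n_T/\sqrt{nN})^{1/2}\,\mT^{(2)}$, so that $\mS=\mX\mX^\top-\kappa\mI_n$. By \eqref{eq:model}, the rows of $\mX$ are independent Gaussian vectors. Row $j$ has mean $\sqrt{\rho_n}\,\beta_M\,y_j\,(\vx\boxtimes\vz)$ and covariance
\[
\frac{\rho_n}{n_M}\mP+\frac1{\sqrt{nN}}\mI_N=\frac1n\,(b_n\mP+\eta\,\mI_N),
\qquad\mP=\mI_{n_1}\boxtimes\vz\vz^\top .
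\]
Here $\mP$ is an orthogonal projector of rank $n_1$ whose range contains the unit vector $\vx\boxtimes\vz$. Choose an orthogonal matrix $\mO$ whose first column is $\vx\boxtimes\vz$ and whose first $n_1$ columns span this range. Row $j$ of $\mX\mO$ then has mean $\sqrt{\rho_n}\,\beta_M\,y_j\,\ve_1$ and covariance $\frac1n\diag(d_1,\ldots,d_N)$. Hence the columns of $\mX\mO$ have the form $\vr,\sqrt{d_2}\,\vg_2,\ldots,\sqrt{d_N}\,\vg_N$, and $\mX\mX^\top=(\mX\mO)(\mX\mO)^\top$ gives the claim. \qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

\subsection{Eliminating One Coordinate}

Fix $n$ and a level $L\in\R$. For a dimension $k\geqslant1$ and weights $\sigma_1,\ldots,\sigma_q\geqslant0$, let
\[
p_k(\sigma_1,\ldots,\sigma_q)=\PP\Bigl(\,\sum_{i=1}^q\sigma_i\,\vg_i\vg_i^\top\prec L\,\mI_k\Bigr),
\qquad\vg_i\overset{\text{i.i.d.}}{\sim}\gN\bigl(0,\tfrac1n\mI_k\bigr),
\]
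and let $p_0=1$. The variance stays $1/n$ whatever the value of $k$. Increasing a weight, or appending a new one, can only decrease $p_k$. Also, if $\mG$ is a $q\times k$ matrix with i.i.d.\ $\gN(0,\frac1n)$ entries and $\mC$ is deterministic and positive semidefinite, then diagonalizing $\mC$ and using rotational invariance gives
\begin{equation}\label{eq:inv}
\PP(\mG^\top\mC\mG\prec L\,\mI_k)=p_k(\lambda_1(\mC),\ldots,\lambda_q(\mC)).
\end{equation}

\begin{lemma}\label{lem:step}
Let $k\geqslant1$, $u\geqslant0$ and $v>\sigma_1\geqslant\cdots\geqslant\sigma_q>0$. For independent $\vg\sim\gN(0,\frac1n\mI_k)$ and $\vh\sim\gN(0,\frac1n\mI_q)$, put
\[
U=u\|\vg\|^2+\sum_{i=1}^q\sigma_ih_i^2,
\qquad
V=\sum_{i=1}^q\frac{\sigma_i^2h_i^2}{v-\sigma_i}.
\]
Then
\begin{align}
p_k(u,\sigma_1,\ldots,\sigma_q)&\geqslant p_{k-1}(v,\sigma_1,\ldots,\sigma_q)-\PP(U+V\geqslant L),\label{eq:step1}\\
p_k(u,\sigma_1,\ldots,\sigma_q)&\leqslant p_{k-1}(v,\sigma_2,\ldots,\sigma_q)+\PP(U+V<L),\label{eq:step2}\\
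p_k(u,\sigma_1,\ldots,\sigma_q)&\leqslant\PP(U<L).\label{eq:step3}
\end{align}
\end{lemma}

\begin{proof}
Let $\mSig=\diag(\sigma_1,\ldots,\sigma_q)$, and let $\mG=[\,\vh\;\;\mH\,]$ be as in \eqref{eq:inv}, with first column $\vh$ and independent of $\vg$. The left-hand side of the three inequalities is $\PP(u\vg\vg^\top+\mG^\top\mSig\mG\prec L\mI_k)$. Conditionally on $\vg$, a rotation of $\R^k$ sending $\vg$ to $\|\vg\|\ve_1$ preserves the law of $\mG$. This probability is therefore that of the event
\[
\gE=\left\{\begin{pmatrix}U&\vh^\top\mSig\mH\\ \mH^\top\mSig\vh&\mH^\top\mSig\mH\end{pmatrix}\prec L\,\mI_k\right\}.
\]
For $\delta>0$, let $\mC_\delta=\mSig+\delta^{-1}\mSig\vh\vh^\top\mSig$. By Lemma~\ref{lem:la}(ii),
\[
\gE=\bigl\{U<L\ \text{ and }\ \mH^\top\mC_{L-U}\mH\prec L\,\mI_{k-1}\bigr\},
\]
where the matrix condition is void if $k=1$. This proves \eqref{eq:step3}.

We now replace $L-U$ by $V$, which is almost surely positive. Let $\gE'=\{\mH^\top\mC_V\mH\prec L\,\mI_{k-1}\}$. Since $\mC_\delta$ decreases as $\delta$ increases, $\gE'$ implies $\gE$ when $V<L-U$, and $\gE$ implies $\gE'$ when $V\geqslant L-U$. Hence
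\begin{equation}\label{eq:sandwich}
\PP(\gE')-\PP(U+V\geqslant L)\leqslant\PP(\gE)\leqslant\PP(\gE')+\PP(U+V<L).
\end{equation}

The variable $V$ was chosen to make $v$ an eigenvalue of $\mC_V$. Indeed, $\vf=(v\mI_q-\mSig)^{-1}\mSig\vh$ satisfies $\vh^\top\mSig\vf=V$, so $\mC_V\vf=\mSig\vf+\mSig\vh=v\vf$. By Lemma~\ref{lem:la}(i),
\[
\sigma_i\leqslant\lambda_i(\mC_V)\leqslant\sigma_{i-1}<v\qquad(2\leqslant i\leqslant q),
\]
and therefore $\lambda_1(\mC_V)=v$. The matrix $\mC_V$ depends only on $\vh$, which is independent of $\mH$. So \eqref{eq:inv} and the monotonicity of $p_{k-1}$ give
\[
p_{k-1}(v,\sigma_1,\ldots,\sigma_q)\leqslant p_{k-1}(v,\sigma_1,\ldots,\sigma_{q-1})\leqslant\PP(\gE'\mid\vh)\leqslant p_{k-1}(v,\sigma_2,\ldots,\sigma_q).
\]
Taking expectations and inserting the result in \eqref{eq:sandwich} proves \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\subsection{Asymptotics of One Step}

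Fix $u\geqslant0$, $v>b$ and an integer $j\geqslant0$. For large $n$ we have $v>d_1$, so Lemma~\ref{lem:step} applies in dimension $k=n-j$ to the weights $\vd^{(j)}=(d_{j+2},\ldots,d_N)$. Using $N\eta^2=n$, we find
\begin{align*}
\frac1n\sum_{i=1}^Nd_i&=\frac{n_1b_n}{n}+\frac1\eta=\kappa+a+o(1),\\
\frac1n\sum_{i=1}^N\frac{d_i^2}{v-d_i}&=\frac{n_1}{n}\,\frac{(b_n+\eta)^2}{v-b_n-\eta}+\frac{1-n_1/N}{v-\eta}=\frac{ab}{v-b}+\frac1v+o(1).
\end{align*}
Omitting the first $j+1$ terms changes these quantities by $O(1/n)$. Moreover $\sum_id_i^2=O(n)$, so Lemma~\ref{lem:chi} applies to both $U$ and $V$. In view of \eqref{eq:Lambda}, it gives
\begin{equation}\label{eq:UV}
U-\kappa\fast u+a,
\qquad
U+V-\kappa\fast\Lambda(v)-(v-u).
\end{equation}

\subsection{Iteration}

Fix $s\in\R$ and take $L=\kappa+s$. If $\vg\sim\gN(0,\frac1n\mI_n)$ is independent of $\mB$, then
\[
\PP\bigl(\lambda_1(\mB+t\vg\vg^\top)<s\bigr)=p_n(t,\vd^{(0)}).
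\]

\paragraph{Case $s>F(t)$.}
Let $u=v=\max(t,t_*)$, so that $\Lambda(v)<s$. Apply \eqref{eq:step1} with the weights $\vd^{(0)}$ for $k=n,n-1,\ldots,1$. The error term is largest for $k=n$, because $\|\vg\|^2$ increases stochastically with the dimension. With $U$ and $V$ taken at $k=n$, and since $p_0=1$, we get
\[
p_n(t,\vd^{(0)})\geqslant p_n(v,\vd^{(0)})\geqslant1-n\,\PP(U+V-\kappa\geqslant s).
\]
The subtracted term is negligible, as $U+V-\kappa\fast\Lambda(v)<s$ by \eqref{eq:UV}.

\paragraph{Case $s<F(t)$.}
Let $\varepsilon=(F(t)-s)/2$ and $t_j=t+j\varepsilon$. Choose $J$, independent of $n$, such that $t_J+a>s$. For $0\leqslant j<J$, apply \eqref{eq:step2} with $k=n-j$, $u=t_j$, $v=t_{j+1}$ and the weights $\vd^{(j)}$. By \eqref{eq:UV}, $U+V-\kappa\fast\Lambda(t_{j+1})-\varepsilon\geqslant F(t)-\varepsilon>s$. Hence
\[
p_{n-j}(t_j,\vd^{(j)})\leqslant p_{n-j-1}(t_{j+1},\vd^{(j+1)})+\text{a negligible term}.
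\]
Finally, $p_{n-J}(t_J,\vd^{(J)})$ is negligible by \eqref{eq:step3}, since in that case $U-\kappa\fast t_J+a>s$. Adding up these $J+1$ bounds shows that $p_n(t,\vd^{(0)})$ is negligible.

\medskip
The two cases together say that $\lambda_1(\mB+t\vg\vg^\top)\fast F(t)$. Replacing $\vg$ by $\vg/\|\vg\|$ moves this eigenvalue by at most $t\,\bigl|\|\vg\|^2-1\bigr|\fast0$. By the orthogonal invariance of $\mB$, every unit vector $\vw$ independent of $\mB$ gives the same law as $\vg/\|\vg\|$. \qed

\section{Proof of Theorem~\ref{thm:lsd}}\label{app:lsd}

By Proposition~\ref{prop:red} and interlacing, the distribution functions of the ESDs of $\mS$ and $\mB$ differ by at most $1/n$. It is thus enough to treat $\mB$. Since $\lambda_1(\mB)\leqslant\lambda_1(\mB+t_*\ve_1\ve_1^\top)$, Proposition~\ref{prop:key} already gives
\begin{equation}\label{eq:edge}
\limsup\lambda_1(\mB)\leqslant E\qquad\text{almost surely.}
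\end{equation}

\subsection{The Stieltjes Transform on a Half-Line}

Let $t_*<t_-<t<t_+$ and $s=\Lambda(t)$, so that $F(t_-)<s<F(t_+)$. By Proposition~\ref{prop:key} and a union bound, outside an event of negligible probability we have
\[
\lambda_1(\mB+t_-\ve_j\ve_j^\top)<s<\lambda_1(\mB+t_+\ve_j\ve_j^\top)\qquad\text{for all }j\in[n].
\]
In that case $s\mI_n-\mB\succ0$, and Lemma~\ref{lem:la}(iii) places every diagonal entry of $(s\mI_n-\mB)^{-1}$ in $[1/t_+,1/t_-]$. As $t_-$ and $t_+$ can be arbitrarily close to $t$,
\begin{equation}\label{eq:st}
\frac1n\Tr\bigl(\mB-\Lambda(t)\mI_n\bigr)^{-1}\fast-\frac1t\qquad\text{for every }t>t_* .
\end{equation}

\subsection{Limiting Spectral Distribution}

We work on the almost sure event where \eqref{eq:edge} holds and the limit \eqref{eq:st} holds for all rational $t>t_*$. By Helly's selection theorem, every subsequence of the ESDs of $\mB$ has a vague limit point $\nu$, which is carried by $(-\infty,E]$. Let $\tilde m$ be its Stieltjes transform. For $s>E$, the ESDs are eventually carried by $(-\infty,\frac{E+s}2]$, where $\lambda\mapsto1/(\lambda-s)$ is continuous and vanishes at infinity. Therefore
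\begin{equation}\label{eq:m}
\tilde m(\Lambda(t))=-1/t
\end{equation}
for rational $t>t_*$, and by continuity for all $t>t_*$.

No mass is lost in the limit, because $\nu(\R)=\lim_{s\to+\infty}-s\,\tilde m(s)=\lim_{t\to+\infty}\Lambda(t)/t=1$. Equation \eqref{eq:m} prescribes $\tilde m$ on $(E,\infty)$, so it determines $\nu$ by analytic continuation. All limit points thus equal one deterministic probability measure $\tilde\nu$, and the ESDs converge weakly to it.

For $s>E$, substituting $t=-1/\tilde m(s)$ in $s=\Lambda(t)$ gives
\[
s=-\frac1{\tilde m}+\frac a{1+b\tilde m}-\tilde m,
\qquad\text{that is,}\qquad
(1+b\tilde m)(\tilde m^2+s\tilde m+1)=a\tilde m .
\]
This is \eqref{eq:cubic}. It extends by analyticity to the connected open set $\mathbb{C}\setminus\supp\tilde\nu$. Lastly, differentiating \eqref{eq:m} gives $\tilde m'(\Lambda(t))=1/(t^2\Lambda'(t))$, which blows up as $t\downarrow t_*$. Hence $E\in\supp\tilde\nu$. \qed

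\section{Proof of Theorem~\ref{thm:spike}}\label{app:spike}

All limits in this appendix are almost sure. We have $\tau>b$, and $\zeta>0$ if and only if $\tau>t_*$. Cases (i) and (ii) therefore amount to
\[
\lambda_1(\mS)\to F(\tau)\qquad\text{and}\qquad|\hat\vy^\top\vy|^2\to\frac\theta\tau\,F'(\tau).
\]
In the decomposition of Proposition~\ref{prop:red}, Lemma~\ref{lem:chi} gives $\|\vg_1\|^2\to1$ and $(\vy^\top\vg_1)^2\to0$. Set $\vw=\vr/\|\vr\|$, which is independent of $\mB$. Then
\begin{equation}\label{eq:r}
\mS=\mB+\|\vr\|^2\,\vw\vw^\top,\qquad\|\vr\|^2\to\theta+b=\tau,\qquad(\vw^\top\vy)^2\to\theta/\tau .
\end{equation}

\subsection{Isolated Eigenvalue}

By \eqref{eq:r}, $\lambda_1(\mS)$ differs from $\lambda_1(\mB+\tau\vw\vw^\top)$ by at most $\bigl|\|\vr\|^2-\tau\bigr|$. So $\lambda_1(\mS)\to F(\tau)$ by Proposition~\ref{prop:key}. Interlacing and \eqref{eq:edge} give $\limsup\lambda_2(\mS)\leqslant\limsup\lambda_1(\mB)\leqslant E$. Conversely, $\liminf\lambda_2(\mS)\geqslant E$ by Theorem~\ref{thm:lsd}, because $E\in\supp\tilde\nu$.

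\subsection{Eigenvector Alignment}

Using $\hat\vy$ as a test vector, we have for every $t>b$
\[
\lambda_1(\mB+t\vw\vw^\top)\geqslant\hat\vy^\top(\mB+t\vw\vw^\top)\hat\vy=\lambda_1(\mS)+\bigl(t-\|\vr\|^2\bigr)(\hat\vy^\top\vw)^2 .
\]
By Proposition~\ref{prop:key}, almost surely every limit point $\alpha$ of $(\hat\vy^\top\vw)^2$ satisfies $F(t)\geqslant F(\tau)+(t-\tau)\alpha$ for all rational $t>b$. Letting $t$ tend to $\tau$ from each side gives $\alpha=F'(\tau)$. Thus
\begin{equation}\label{eq:w}
(\hat\vy^\top\vw)^2\to F'(\tau).
\end{equation}

It remains to pass from $\vw$ to $\vy$. For large $n$, the eigenvalues of $\mS$ are almost surely simple. Indeed, $\mT^{(2)}$ has a density, and once $N\geqslant n$ the discriminant of the characteristic polynomial of $\mS$ is a nonzero polynomial in its entries. So $\hat\vy$ is unique up to a sign, which we draw uniformly at random.

Write $\vy=(\vw^\top\vy)\vw+\vy_\perp$. Given $\vr$, the law of $\mS$ is invariant under conjugation by orthogonal maps that fix $\vw$. The projection of $\hat\vy$ on $\vw^\perp$ therefore has a rotationally invariant conditional law. This projection and $\vy_\perp$ both have norm at most $1$, and $\vy_\perp$ is determined by $\vr$. Hence $(\hat\vy^\top\vy_\perp)^2$ is stochastically dominated by the squared first coordinate of a uniform unit vector of $\R^{n-1}$, that is, by
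\[
\frac{\omega_1^2/n}{(\omega_1^2+\cdots+\omega_{n-1}^2)/n},\qquad\omega_i\overset{\text{i.i.d.}}{\sim}\gN(0,1).
\]
This ratio converges fast to $0$ by Lemma~\ref{lem:chi}, so $\hat\vy^\top\vy_\perp\to0$. With \eqref{eq:r} and \eqref{eq:w}, we conclude that
\[
|\hat\vy^\top\vy|^2=(\vw^\top\vy)^2\,(\hat\vy^\top\vw)^2+o(1)\to\frac\theta\tau\,F'(\tau)=\max(\zeta,0).
\]
This completes the proof. \qed

\end{document}
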